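# A WORST-CASE SPEED LIMIT FOR BLACK-BOX MCMC IN DISCRETE SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path auxiliary proposals try to obtain many local moves from few calls to the energy function. We determine, up to logarithmic factors, how many moves one batch of calls is worth in the worst case. Consider targets on $n$ binary sites with bounded probability ratios between neighbors, a conditional independence graph of degree at most $d$, and Gibbs relaxation time at most $\tau$. Let $\tau\ge 3n$ and the batch size be polynomial in $n$, and let $d$ be at least a large multiple of $\log n$. We prove that every reversible black-box sampler has, on some such target, spectral gap $O(n\log^3 n/(d\tau))$ per batch. A corresponding bound on effective sample size holds for non-reversible and adaptive samplers started from an exact sample. We also give an exact path auxiliary sampler that does not know the graph and nearly attains the limit. It is within $O(\log^2 n)$ of the bound for large enough polynomial batches, and within $n^{o(1)}$ when a batch is a single 1-Hamming ball. All results count energy evaluations only, not the computation between them.

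## 1 INTRODUCTION

The cost of sampling from a discrete energy-based model (EBM) is usually counted in calls to its energy function. An informed proposal (Zanella, 2020) evaluates all neighbors of the current state, either in parallel or approximately through one gradient (Grathwohl et al., 2021), and then changes one site. Sun et al. (2022a) chain such moves into a path and apply a single acceptance test at its end. Their fast sampler, PAFS, needs gradients only at the two ends of the path. If the path could be made long without loss, one batch of evaluations would do the work of many single-site steps.

How far can this go? Theorem 3 of Sun et al. (2022a) considers paths of length at most $U$ and an energy with $K$-Lipschitz gradient. It guarantees PAFS a fraction $e^{-KU(U+1)/2}$ of the efficiency of the exact path sampler. A remark after its proof suggests that conditional independence should permit much better bounds, and leaves the analysis open. Later work finds the best path length for one sampler on product targets (Sun et al., 2022b). Neither result limits what could be achieved by larger neighborhoods, by rules against backtracking, or by learning the target along the way.

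We answer the question for all black-box samplers. We use the two structural parameters from Theorem 2 of Sun et al. (2022a): a bound on the ratio between neighboring states, and the degree $d$ of the conditional independence graph. Suppose that the batch size and the Gibbs relaxation time are polynomial in $n$, and that $d$ is at least a large multiple of $\log n$. Then, in the worst case, **one round of evaluations is worth $n/d$ Gibbs steps, up to logarithmic factors**.

- Theorem 1 gives an exact path auxiliary sampler that reaches this rate without knowing the graph. It needs large enough polynomial batches, and loses a factor $n^{o(1)}$ if it may evaluate only one neighborhood per round.
- Theorem 2, our main result, shows that no sampler exceeds this rate by more than a factor $O(\log^3 n)$ on all such targets.

The lower bound holds at stationarity, so it constrains spectral gap and effective sample size rather than burn-in. It also grows linearly with the relaxation time. For example, on dense targets with relaxation time at most $n^{10}$, a sampler that evaluates $n^{100}$ states per round can still need $\Omega(n^{10}/\log^3 n)$ rounds to forget its starting point.

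## 2 BACKGROUND

**Energy Based Model:** Let $\mathcal X=\{-1,1\}^n$, let $f:\mathcal X\to\mathbb R$, and let $\pi\propto e^{-f}$. Write $x^i$ for $x$ with site $i$ flipped. The *local field* $\phi_i(x)$ is the energy with $x_i=-1$ minus the energy with $x_i=1$. Sites $i$ and $j$ are adjacent in the *conditional independence graph* if $\phi_i$ depends on $x_j$.

**Spectral Gap:** For a $\pi$-invariant kernel $P$, put $\mathcal E_P(h)=\frac12\mathbb E(h(X)-h(Y))^2$, where $X\sim\pi$ and $Y\sim P(X,\cdot)$. For reversible $P$, the spectral gap is $\mathrm{Gap}(P)=\inf_h\mathcal E_P(h)/\mathrm{Var}_\pi(h)$, and it is at most 2.

**Gibbs Sampler:** The kernel $G_i$ sets $x_i=1$ with probability $1/(1+e^{-\phi_i(x)})$, and $x_i=-1$ otherwise. The Gibbs sampler is $G=\frac1n\sum_iG_i$, and its *relaxation time* is $1/\mathrm{Gap}(G)$. When neighbor ratios are bounded, $G$ and the locally balanced sampler with weight $\sqrt t$ both move to each neighbor with probability $\Theta(1/n)$. Their gaps then agree up to a constant.

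**Rounds and Informed Queries:** A black-box algorithm sees $f$ only through evaluations. In one *round* it submits at most $B$ states and receives their energies. It may use unlimited randomness, memory and computation between rounds. An *informed query* at $x$ evaluates $f$ at $x$ and its $n$ neighbors. This is the same information as the value and gradient at $x$ of the multilinear extension of $f$.

**Efficiency:** For a reversible sampler, let $\rho$ be the mean number of rounds per transition at stationarity, replaced by 1 if it is smaller. We define $\mathrm{Eff}(P)=\mathrm{Gap}(P)/\rho$.

## 3 SPEED LIMIT FOR INFORMED SAMPLERS

Sun et al. (2022a) motivate paths with a model whose energy is a parity. Parities also explain the limit on paths. The Gibbs sampler touches a group of $r$ sites about $r$ times per sweep, so the parity of the group is a bit that moves $r$ times faster than an ordinary site. An evaluation reveals no more about this bit than it would about an ordinary one. We can therefore place a small model on a few parities that together use $d$ sites. The Gibbs sampler makes about $d$ moves in the small model per sweep.

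It remains to find a small model in which every algorithm needs about one round per Gibbs move. A hidden corridor of length $D$ does not work. The Gibbs sampler diffuses through it in about $D^2$ moves, while an algorithm that never backtracks needs only $D$ rounds. We will braid many corridors together, so that at a crossing the algorithm cannot tell which way is forward.

We begin with the sampler that attains the limit. We then state the lower bound, describe the braided model, and combine the two bounds.

### 3.1 PROPOSAL VIA LEARNED PATH

A random set $S$ of about $n/d$ sites contains few neighbors of any given site. With the sites outside $S$ frozen, each local field is therefore a function of few variables. One batch of informed queries identifies all these functions at once.

> **Algorithm 1: one transition of the learned path sampler**
>
> **Input:** current state $x$, integers $L,k,q\ge1$.
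>
> 1. Draw sites $i_1,\dots,i_L$ independently and uniformly. Let $S$ be the set of sites drawn.
> 2. Draw $\xi_1,\dots,\xi_q$ independently and uniformly from $\{-1,1\}^S$. Make an informed query at each $(\xi_a,x_{S^c})$.
> 3. For each $i\in S$, choose by a fixed rule a function $\hat\phi_i$ of at most $k$ sites of $S\setminus\{i\}$ that matches the $q$ observed values of $\phi_i$. If there is none, set $\hat\phi_i=0$. Let $\hat G_i$ be $G_i$ with $\hat\phi_i$ in place of $\phi_i$.
> 4. Set $\sigma_0=x$ and draw $\sigma_l\sim\hat G_{i_l}(\sigma_{l-1},\cdot)$ for $l=1,\dots,L$.
> 5. Evaluate $f(\sigma_0)$ and $f(\sigma_L)$. Move to $\sigma_L$ with probability
> $$\min\left\{1,\frac{\pi(\sigma_L)\prod_l\hat G_{i_l}(\sigma_l,\sigma_{l-1})}{\pi(\sigma_0)\prod_l\hat G_{i_l}(\sigma_{l-1},\sigma_l)}\right\},$$
> and otherwise stay at $x$.

Step 5 is the path auxiliary test of Sun et al. (2022a). It keeps the chain exact when the fit is wrong.

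**Theorem 1.** *The kernel $P$ of Algorithm 1 is $\pi$-reversible for every energy. Suppose that the conditional independence graph has degree at most $d$, where $d\ge1$, and that $\mathrm{Gap}(G)\ge1/\tau$. Put $\lambda=\log_2(16n\tau)$. For any integer $k\ge1$, choose*

$$L=\max\left\{1,\left\lfloor\frac{kn}{ed}\,2^{-\lambda/k}\right\rfloor\right\},\qquad q=\left\lceil4^k\big(2k\log(2n)+\log(16\tau)\big)\right\rceil .$$

*Then $\mathrm{Gap}(P)\ge\frac14\min\{1,L/\tau\}$.*

The proof is in Sec A.1. Exhaustive search performs step 3 in time $q\,n^{O(k)}$ and uses no evaluations.

### 3.2 LOWER BOUND FOR EVERY SAMPLER

**Definition 1.** *The class $\mathcal T(n,d,\tau,\varepsilon)$ consists of the targets on $\{-1,1\}^n$ such that: 1) the conditional independence graph has degree at most $d$; 2) $|f(x)-f(x^i)|\le\varepsilon$ for all $x$ and $i$; 3) $\mathrm{Gap}(G)\ge1/\tau$.*

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le1$, $\tau\ge3n$, $B\ge1$ and $\Lambda=\log(B\tau)$. Assume $c_0\Lambda/\varepsilon^2\le d\le n$, and put*

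$$R^*=\frac{\varepsilon^2}{c_0\Lambda^3}\cdot\frac{\tau d}{n}.\tag{1}$$

*Consider any black-box algorithm that receives an exact sample $X\sim\pi$, uses at most $R$ rounds of $B$ evaluations with $1\le R\le R^*$, and outputs a list of at most $\tau$ states. Then there are a target in $\mathcal T(n,d,\tau,\varepsilon)$ and a set $A\subseteq\mathcal X$ such that*

$$0.48\le\pi(A)\le0.52,\qquad \mathbb P(X\notin A\text{ and the list meets }A)\le\tfrac1{40}.$$

Thus an algorithm started in one half of the distribution usually fails to find even one state in the other half. This limits both of the usual measures of efficiency.

**Corollary 1.** *Let $n,d,\tau,\varepsilon,B$ be as in Theorem 2.*

*(a) For every black-box sampler that is reversible on $\mathcal T(n,d,\tau,\varepsilon)$, some target in this class has $\mathrm{Eff}(P)\le80/R^*$.*

*(b) Let $R^*\ge1$. Suppose that an algorithm started from $X\sim\pi$ uses at most $R^*$ rounds in total and, on every target in the class, produces states $Y_1,\dots,Y_m$ that each have law $\pi$. Then for some target in the class and some nonconstant $h$,*

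$$\mathrm{Var}\Big(\frac1m\sum_{j=1}^m h(Y_j)\Big)\ge\frac14\mathrm{Var}_\pi(h).$$

Part (b) says that the effective sample size is at most 4, however large $m$ is. It requires neither reversibility nor the Markov property. The proofs are in Sec A.5 and Sec A.6.

### 3.3 BRAIDED PARITY MODEL

The model has integer parameters $N,r,W,D$ and an amplitude $\beta\in(0,1/4]$. Put $\eta=\beta/18$.

**Parities:** Fix disjoint groups $I_1,\dots,I_N$ of $r$ sites each, and let $z_j(x)=\prod_{i\in I_j}x_i$. For $w\in[-\beta,\beta]^N$, define

$$\psi_w(x)=\prod_{j=1}^N\big(1+w_jz_j(x)\big),\qquad\nu_w=2^{-n}\psi_w .$$

Under the distribution $\nu_w$, the parities are independent and $\mathbb E z_j=w_j$.

**Braid:** A multigraph $\Gamma$ has a root $o$ at level 0 and a set $V_\ell$ of $W$ vertices at each level $\ell=1,\dots,D$. Every vertex other than $o$ has two downward half-edges, and two upward half-edges if its level is below $D$. The downward half-edges of $V_1$ attach to $o$. For $1\le\ell<D$, an independent uniform bijection joins the upward half-edges of $V_\ell$ to the downward half-edges of $V_{\ell+1}$.

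Pair the downward and upward half-edges at each vertex. This partitions the edges into $2W$ paths from $o$ to $V_D$, which we call *threads*.

**Keys:** Each $v\ne o$ has an independent uniform key $s_v\in\{-1,1\}^N$, and $s_o=0$. A vertex $v$ is *open at $x$* if $\langle s_v,z(x)\rangle\ge\eta N$.

**Energy:** For an edge $e$ with endpoints $u,v$, put

$$m_e(x)=\frac1{2W}\int_0^1\psi_{\beta(\theta s_u+(1-\theta)s_v)}(x)\,d\theta .$$

Let $E(x)$ be the set of edges that contain the root or a vertex open at $x$. Define

$$\bar F(x)=1+\sum_{e}m_e(x),\qquad F(x)=1+\sum_{e\in E(x)}m_e(x),\qquad f=-\log F.\tag{2}$$

The target is $\pi\propto F$. It will be very close to $\bar\pi=2^{-n}\bar F/(D+1)$, which is the law of the following experiment.

1. Choose a uniform thread and a uniform $t\in[-1,D]$.
2. Let $w(t)=0$ for $t\le0$. At an integer $t\ge1$, let $w(t)=\beta s_v$, where $v$ is the vertex of the thread at level $t$. Interpolate linearly between integers.
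3. Draw $X\sim\nu_{w(t)}$.

The proof of Theorem 2 compares two ways of crossing the braid. For the Gibbs sampler, every thread is a corridor of length $D$ leading to the root, and the relaxation time is $O(n+n\beta^2ND^2/r)$. For a black-box algorithm, an evaluation reveals only the neighbors of a few known vertices. The explored part of the braid looks like a tree whose branches cannot be told apart. The level along each branch therefore behaves like a random walk, and $R$ rounds change it by only $O(\sqrt{R\Lambda})$.

### 3.4 OPTIMAL EFFICIENCY

Let $\mathrm{Eff}^*$ be the supremum, over reversible black-box samplers with batch size $B$, of the worst efficiency on $\mathcal T(n,d,\tau,\varepsilon)$.

**Corollary 2.** *Fix $\varepsilon\in(0,1]$ and $a>1$. There is a constant $C=C(a,\varepsilon)$ such that the following holds for large $n$. If $3n\le\tau\le n^a$, $n+1\le B\le n^a$ and $C\log n\le d\le n$, then*

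$$2^{-C\sqrt{\log n}}\,\frac{n}{d\tau}\ \le\ \mathrm{Eff}^*\ \le\ C\log^3n\cdot\frac{n}{d\tau}.$$

*If also $B\ge\tau^6$, the left side can be replaced by $C^{-1}\log n\cdot\frac{n}{d\tau}$.*

For $d=n$, the plain Gibbs sampler is therefore worst-case optimal up to $O(\log^3n)$. This comparison includes paths of any length, no-backtrack rules, and informed proposals on Hamming balls of any fixed radius.

## 4 RELATED WORKS

Locally balanced proposals are due to Zanella (2020), and their gradient approximation to Grathwohl et al. (2021). Sun et al. (2022b) show that, on product targets, the path sampler without replacement is best tuned at length of order $n^{2/3}$. Pozza & Zanella (2024) bound the spectral gap of multiproposal MCMC, with explicit bounds for random walk proposals in continuous space. These results concern specified families of kernels. Corollary 1 allows any kernel and any number of adaptive rounds per transition.

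Several works parallelize single-site dynamics. Building on Feng et al. (2021), Liu & Yin (2022) simulate $T$ sweeps in $O(dT+\log n)$ iterations, and in $O(T+\log n)$ iterations when the influence matrix has bounded norm. So a speed-up of order $n/d$ per round is already known for parallel simulation, where each update is evaluated at its own configuration. Theorem 1 adds that, for polynomial $\tau$, nearly the same progress follows from $n^{o(1)}$ informed queries, with an exactly reversible kernel and an unknown graph. Lee (2024) obtains sublinear parallel time for high-temperature Ising and mixed $p$-spin models.

Round lower bounds are known for log-concave targets (Zhou et al., 2024; Dogariu, 2026), counting oracles (Anari et al., 2024), and diffusion sampling (Xun & Price, 2026; Kou & Wang, 2026). These bounds concern the production of a first sample, and they are at most linear in the dimension. Theorem 2 applies after an exact sample has been supplied and can exceed any fixed power of $n$. We know of no published bound that nearly determines the spectral gap per round over all black-box samplers. The oracle matters here: given conditional marginals, $\tilde O(\sqrt n)$ rounds suffice for every target (Anari et al., 2025).

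Our proofs borrow several ideas. Random vertex names, and the comparison of an explored graph with a tree, come from the glued trees argument of Childs et al. (2003). Gilyén et al. (2021) disguise a path by replacing its vertices with randomly joined layers. Hiding random directions from parallel queries goes back to Nemirovski (1994). Learning functions of few variables from nonadaptive queries is classical (Damaschke, 2000). We also use the bounded perturbation argument of Holley & Stroock (1987). The new ingredients are the diffusive bound on adaptive exploration and the embedding of the graph in a target with controlled ratios, degree and relaxation time.

## 5 DISCUSSION AND CONCLUSION

In the range of Corollary 2, conditional independence allows one round to pay for a path of length about $n/d$. In the worst case it allows no more, up to logarithmic factors. Larger gains must use structure beyond bounded ratios and bounded degree.

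The results have several limits. They treat binary sites and black-box access, and the constants in the lower bound are large. They do not predict performance on a particular trained EBM. A factor $\log^2n$ separates the two bounds for large batches, and a factor $2^{O(\sqrt{\log n})}$ separates them for single informed queries. We do not know whether the latter loss is necessary, or whether the dependence on $\varepsilon$ in (1) is optimal.

## A PROOFS

### A.1 PROOF FOR THEOREM 1

*Proof.* The fitted fields depend on $S$, on the $\xi_a$ and on $x_{S^c}$. They do not depend on $x_S$ or on the order of the sites. Fix the sites and the $\xi_a$, and consider a path $\sigma$ from $x$ to $y\ne x$. The stationary probability of starting at $x$, proposing $\sigma$ and accepting it is

$$\min\Big\{\pi(x)\prod_l\hat G_{i_l}(\sigma_{l-1},\sigma_l),\ \pi(y)\prod_l\hat G_{i_l}(\sigma_l,\sigma_{l-1})\Big\}.$$

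This expression is unchanged when the path and the site sequence are both reversed. The reversed sequence has the same probability and the same set $S$. Summing over all choices proves detailed balance.

Call a draw of the sites and the $\xi_a$ *good* if both of the following hold:

1. Every site has at most $k$ neighbors in $S$.
2. On every subset of $S$ of size $\min\{2k,|S|\}$, the $\xi_a$ show every sign pattern.

This event does not depend on $x$. Condition 1 is automatic when $L=1$. Otherwise it fails with probability at most

$$n\binom L{k+1}\Big(\frac dn\Big)^{k+1}\le n\Big(\frac{eLd}{(k+1)n}\Big)^{k+1}\le n2^{-\lambda}=\frac1{16\tau}.$$

Condition 2 fails with probability at most $(2n)^{2k}e^{-q4^{-k}}\le1/(16\tau)$.

On a good draw, the restriction of $\phi_i$ is an admissible fit. The restricted $\phi_i$ and $\hat\phi_i$ together involve at most $2k$ sites, and they agree on every pattern of those sites. Hence they are equal. Each $G_i$ satisfies detailed balance, so the acceptance probability is 1 and the transition is $G_{i_1}\cdots G_{i_L}$.

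For any site sequence, $0\le\mathcal E_{G_{i_1}\cdots G_{i_L}}(h)\le2\mathrm{Var}_\pi(h)$. The average of this quantity over all sequences is $\mathcal E_{G^L}(h)$. Discarding the draws that are not good gives

$$\mathcal E_P(h)\ge\mathcal E_{G^L}(h)-\frac1{4\tau}\mathrm{Var}_\pi(h).$$

The kernel $G$ is an average of orthogonal projections, so its eigenvalues are nonnegative. Therefore

$$\mathrm{Gap}(P)\ge1-(1-1/\tau)^L-\frac1{4\tau}\ge\frac12\min\{1,L/\tau\}-\frac1{4\tau}\ge\frac14\min\{1,L/\tau\}.\qquad\square$$

**Remark:** Taking $S$ to be all sites and $k=d$ shows that $O(4^dd\log n)$ nonadaptive informed queries determine the whole target. So for $B\ge n^2$, Theorem 2 needs a hypothesis of the form $d=\Omega(\log B)$.

### A.2 PROOF FOR LEMMA 1

For Sec A.2 to Sec A.5, assume the hypotheses of Theorem 2 with $R$ an integer, and set

$$\beta=\frac\varepsilon4,\quad N=\Big\lceil\frac{20\Lambda}{\eta^2}\Big\rceil,\quad r=\Big\lfloor\frac dN\Big\rfloor,\quad W=\lceil e^{5\Lambda}\rceil,\quad\Delta=1+\big\lceil\sqrt{24\Lambda R}\big\rceil,\quad D=100\Delta.$$

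We have $n\ge d\ge c_0$ and $\Lambda\ge\log(3n)$. By increasing $c_0$, we may therefore assume that $\Lambda$ exceeds any given absolute constant.

Put $c_1=20\cdot72^2+1$. Then $N\le c_1\Lambda/\varepsilon^2$ and $D\le600\sqrt{\Lambda R}$. Take $c_0\ge2\cdot600^2c_1^2$. Then $N\le d$, so $r\ge d/(2N)$, and

$$\frac{n\varepsilon^2ND^2}{r}\le\frac{2n\varepsilon^2N^2D^2}{d}\le\frac{c_0n\Lambda^3R}{\varepsilon^2d}\le\tau.\tag{3}$$

Since $r\le n$ and $\varepsilon^2N\ge1$, this gives $D\le\sqrt\tau$. We will use

$$WD\le e^{6\Lambda},\qquad NBR\le B\tau^2\le e^{2\Lambda},\qquad p:=e^{-\eta^2N/2}\le e^{-10\Lambda}.\tag{4}$$

By Hoeffding's inequality, a vertex whose key is independent of $x$ is open at $x$ with probability at most $p$.

An *instance* is a choice of the graph and the keys. Call it *regular* if $\langle s_u,s_v\rangle\ge-N/3$ for every edge $uv$, and fewer than $N$ vertices are open at every state.

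**Lemma 1.** *A random instance is regular with probability at least $1/2$. Every regular instance has the following properties.*

*(a) $F\le\bar F\le(1+e^{-\Lambda})F$. In particular, $\|\pi-\bar\pi\|_{\mathrm{TV}}\le e^{-\Lambda}$.*

*(b) Let $uv$ be an edge not containing the root, let $\theta\in[0,1]$, and let $w=\beta(\theta s_u+(1-\theta)s_v)$. If $X\sim\nu_w$, then $u$ or $v$ is open at $X$ with probability at least $1-p$.*

*Proof.* By Hoeffding's inequality, the first condition of regularity fails with probability at most $2WDe^{-N/18}\le2WDp$. For the second, take a union bound over the $2^N$ parity vectors and over all sets of $N$ vertices. It fails with probability at most $(2WDp)^N$. By (4), the two bounds sum to less than $1/2$.

(a) Let $uv$ be an edge outside $E(x)$, and let $w=\beta(\theta s_u+(1-\theta)s_v)$. The two keys agree in at least $N/3$ coordinates, so $\|w\|^2\ge\beta^2N/3$. Neither endpoint is open, so $\langle w,z(x)\rangle\le\beta\eta N$. Using $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$, we obtain

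$$\log\psi_w(x)\le\beta\eta N-\beta^2N/9=-18\eta^2N.$$

There are $2WD$ edges, so $0\le\bar F-F\le Dp^{36}\le e^{-\Lambda}$. The first claim follows because $F\ge1$. It implies $\pi\ge\bar\pi/(1+e^{-\Lambda})$, which gives the second.

(b) By symmetry assume $\theta\ge1/2$. Then

$$\mathbb E\langle s_u,z(X)\rangle=\langle s_u,w\rangle\ge\beta N\Big(\theta-\frac{1-\theta}3\Big)\ge\frac{\beta N}3=6\eta N.$$

The parities are independent under $\nu_w$. By Hoeffding's inequality, $u$ fails to be open with probability at most $e^{-25\eta^2N/2}\le p$. $\square$

### A.3 PROOF FOR LEMMA 2

**Lemma 2.** *The target of every regular instance belongs to $\mathcal T(n,d,\tau,\varepsilon)$.*

*Proof.* The energy depends on only $Nr\le d$ sites, which gives the degree bound.

A flip changes at most one parity. It therefore changes each $\psi_w$, and hence $\bar F$, by a factor of at most $(1+\beta)/(1-\beta)\le e^{3\beta}$. The hypothesis on $d$ gives $\varepsilon^2\ge c_0/n$, so $e^{-\Lambda}\le1/n\le\beta$. By Lemma 1(a), a flip changes $F$ by a factor of at most $e^{4\beta}=e^\varepsilon$.

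It remains to bound the relaxation time. Write $\partial_ih(x)=(h(x)-h(x^i))/2$, and for a distribution $\mu$ put

$$\mathcal D_\mu(h)=\sum_{i=1}^n\mathbb E_\mu(\partial_ih)^2.$$

We use one observation twice. If a function is unchanged by flipping some site $i\in I_j$, then its mean under $\nu_w$ does not depend on $w_j$. This holds because that flip reverses $z_j$ and fixes the other parities.

*Step 1: variance within a component.* The uniform distribution on a cube satisfies $\mathrm{Var}(h)\le\mathcal D(h)$. On one group, $\nu_w$ has density at most $1+\beta$ with respect to the uniform distribution, so variances grow by at most this factor. By the observation, $\mathcal D$ is the same under both distributions. The Efron–Stein inequality over the groups and the unused sites then gives

$$\mathrm{Var}_{\nu_w}(h)\le\tfrac54\,\mathcal D_{\nu_w}(h).\tag{5}$$

*Step 2: motion of the component means.* Let $w'$ be $w$ with its $j$th entry set to zero. For each $i\in I_j$, the distribution $\nu_{w'}$ and the function $z_j\partial_ih$ are unchanged by flipping $i$. Hence

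$$\frac{\partial}{\partial w_j}\mathbb E_{\nu_w}h=\mathbb E_{\nu_{w'}}[z_jh]=\mathbb E_{\nu_{w'}}[z_j\partial_ih]=\mathbb E_{\nu_w}[z_j\partial_ih].$$

Square this identity and apply Jensen's inequality. Then average over the $r$ sites of $I_j$ and sum over $j$. The result is

$$\big\|\nabla_w\mathbb E_{\nu_w}h\big\|^2\le\frac1r\,\mathcal D_{\nu_w}(h).\tag{6}$$

The factor $1/r$ is the speed-up supplied by the parities.

*Step 3: variance between components.* On a thread, let $g(t)=\mathbb E_{\nu_{w(t)}}h$. For $t\le0$ this equals the uniform mean of $h$, which is the same on all threads. We have $\|\dot w(t)\|^2\le4\beta^2N$. For $t\ge0$, the Cauchy–Schwarz inequality and (6) give

$$(g(t)-g(0))^2\le t\int_0^D\dot g(y)^2\,dy\le\frac{4\beta^2Nt}{r}\int_{-1}^D\mathcal D_{\nu_{w(y)}}(h)\,dy.$$

Average over $t$ and over the threads. Since $\mathbb E\max\{t,0\}=D^2/(2(D+1))$ and $\mathcal D_\mu$ is linear in $\mu$, the variance of the component means is at most $(2\beta^2ND^2/r)\mathcal D_{\bar\pi}(h)$. The law of total variance and (5) yield

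$$\mathrm{Var}_{\bar\pi}(h)\le\Big(\frac54+\frac{2\beta^2ND^2}r\Big)\mathcal D_{\bar\pi}(h).\tag{7}$$

*Step 4: passage to the Gibbs sampler.* By Lemma 1(a), the largest and smallest values of $\pi/\bar\pi$ differ by a factor of at most $5/4$. Since $\mathrm{Var}_\mu(h)=\min_c\mathbb E_\mu(h-c)^2$, inequality (7) holds for $\pi$ with its constant multiplied by $5/4$. Also $|\phi_i|\le1$, so

$$\mathcal E_G(h)=\frac1n\sum_i\mathbb E_\pi\frac{(\partial_ih)^2}{\cosh^2(\phi_i/2)}\ge\frac3{4n}\mathcal D_\pi(h).$$

Using $\beta=\varepsilon/4$, $n\le\tau/3$ and (3), we conclude that

$$\frac1{\mathrm{Gap}(G)}\le\frac{25}{12}n+\frac5{24}\cdot\frac{n\varepsilon^2ND^2}r\le\Big(\frac{25}{36}+\frac5{24}\Big)\tau\le\tau.\qquad\square$$

### A.4 PROOF FOR LEMMA 3

Consider the following game on the random graph $\Gamma$. Each vertex other than $o$ has an independent uniform *name* in $[0,1]$. A level $\ell_0\ge1$ is fixed. At the start, the player receives:

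- the sorted names of $V_1$, which we call *public*;
- the names and levels of the endpoints of a uniform edge between levels $\ell_0-1$ and $\ell_0$.

In each round, the player selects some vertices other than $o$ whose names it already knows, and *expands* them. For each one it receives the sorted list of the names of its neighbors, with multiplicity. The root is reported as $o$.

**Lemma 3.** *Let $\ell^*$ be an integer with $\max\{\ell_0,\Delta\}<\ell^*\le D-\Delta$. Suppose that a randomized player makes at most $M\ge1$ expansions in $R$ rounds. The probability that it learns the name of a vertex of level at least $\ell^*+\Delta$ is at most*

$$\frac{36M^2}W+6M\exp\Big(-\frac{(\Delta-1)^2}{8R}\Big).$$

*Proof.* Assume $W>36M^2$, since otherwise there is nothing to prove. We may also assume that no vertex is expanded twice.

*Step 1: replace the graph by a forest.* Reveal the bijections only as they are needed. Call a vertex *touched* if it is an endpoint of the starting edge, has been selected for expansion, or has been revealed as a neighbor. An expansion reveals at most three new edges. So at most $3M$ edges are revealed after the starting edge, and at most $4M+2$ vertices are touched.

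When a half-edge is followed, its partner is uniform among the unmatched half-edges that face it. There are at least $2W-3M-1\ge W$ of these, and at most $12M$ belong to touched vertices. The probability that some newly revealed edge leads to a touched vertex is therefore at most $36M^2/W$.

Outside this event, the game can be coupled to agree with a *forest game*. In that game each newly followed half-edge leads to an untouched vertex, which we call a child. A child at level at least 2 has a fresh uniform name. A child at level 1 has a uniformly chosen untouched public name.

*Step 2: remove the boundary.* Call a vertex a *gate* if it has level $\ell^*$ and none of its ancestors in the forest has that level. Every vertex without a parent has level below $\ell^*$. So a successful player must create a descendant of a gate at level $\ell^*+\Delta$.

Define a *blind game* by changing the rule for gates and their descendants. Expanding such a vertex always creates three children with fresh uniform names, and their levels may be any integers. If the vertex was entered in direction $\delta\in\{-1,1\}$, two children continue in direction $\delta$ and one goes in direction $-\delta$.

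This is already the rule of the forest game until a descendant of a gate is created at level $\ell^*\pm\Delta$. Indeed, vertices strictly between those two levels are not public and have two half-edges in each direction. It is therefore enough to bound the probability that the blind game creates a descendant of a gate at level $\ell^*\pm\Delta$.

*Step 3: every branch is diffusive.* The three children have independent, identically distributed names. So the position of the reversing child in their sorted order is uniform and independent of the sorted names. In the blind game this position has no effect on any answer. We may thus run the whole game first and choose the reversing children afterwards, independently at each expanded gate or descendant.

Condition on the run, including the identity of the gates, and fix a descendant of a gate. Its depth $j$ below the gate is at most $R$. The directions $\delta_0,\delta_1,\dots,\delta_j$ along its branch form a Markov chain that reverses with probability $1/3$. Its level is $\ell^*+H_j$, where $H_j=\delta_1+\dots+\delta_j$.

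Since $\mathbb E[\delta_{i+1}\mid\delta_i]=\delta_i/3$, the process $H_i+\delta_i/2$ is a martingale. Its increments are bounded by 2. Azuma's inequality gives

$$\mathbb P(|H_j|\ge\Delta)\le2\exp\big(-(\Delta-1)^2/(8R)\big).$$

A union bound over at most $3M$ descendants completes the proof. $\square$

### A.5 PROOF FOR THEOREM 2

*Proof.* Draw a random instance and put

$$\ell^*=49\Delta,\qquad A=\{x:\text{some vertex of level at least }50\Delta\text{ is open at }x\}.$$

For now, start the algorithm from $X\sim\bar\pi$, generated from a thread and a position $t$ as in Sec 3.3. Let $\mathcal H$ be the event that $t\le\ell^*-1$ and that $X$ or some output state lies in $A$. We show that $\mathcal H$ is unlikely by turning the algorithm into a player.

*Step 1: simulation.* Condition on a value $t\le\ell^*-1$, and let $\ell_0=\max\{1,\lceil t\rceil\}<\ell^*$. The edge of the chosen thread between levels $\ell_0-1$ and $\ell_0$ is uniform, and we use it as the starting edge. Whenever the player learns a name, it also receives the key of that vertex. Keys are independent of the graph and the names, so the player could draw them itself. Lemma 3 therefore still applies.

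The player generates $X$ from $t$ and the keys of the starting edge, and runs the algorithm. For each state $x$ submitted in a round, it proceeds as follows.

1. It finds the vertices that were known at the start of the round and are open at $x$. If there are $N$ or more, it stops.
2. It expands these vertices.
3. It answers with (2), computed as though no other vertex were open.

The player can compute this answer. The root edges involve only public keys, and the expansions list all the other edges required. It uses at most $R$ rounds and at most $M=NBR\le e^{2\Lambda}$ expansions.

*Step 2: the simulation is almost always correct.* Say that an *accident* occurs if $X$, a submitted state or an output state opens a vertex that was unknown when that state was chosen. Conditional on the graph, the names and the player's history, the keys of unknown vertices are still independent and uniform. By (4), an accident has probability at most

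$$(1+BR+\tau)\,WD\,p\le3e^{-3\Lambda}.$$

Suppose that the instance is regular and there is no accident. Then the player never stops early and all its answers are correct, so the simulated run is the true run. If $X$ or an output state lies in $A$, the player must know a vertex of level at least $50\Delta=\ell^*+\Delta$. Lemma 3 and the inequality $(\Delta-1)^2\ge24\Lambda R$ give

$$\mathbb P(\mathcal H\text{ and regular})\le36e^{-\Lambda}+6e^{-\Lambda}+3e^{-3\Lambda}\le45e^{-\Lambda}.$$

*Step 3: choice of the instance.* An instance is regular with probability at least $1/2$. So for some regular instance, $\mathcal H$ has conditional probability at most $90e^{-\Lambda}\le0.001$. Fix this instance. By Lemma 2, its target belongs to $\mathcal T(n,d,\tau,\varepsilon)$. Split the range of $t$ into three parts.

- The part $t\le\ell^*-1$ has probability $49\Delta/(100\Delta+1)\ge0.485$. Here neither $X$ nor the list meets $A$, unless $\mathcal H$ occurs.
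- The part $\ell^*-1<t\le50\Delta$ has probability $(\Delta+1)/(100\Delta+1)\le0.02$.
- The part $t>50\Delta$ has probability $50\Delta/(100\Delta+1)\ge0.495$. Here $X\in A$ with conditional probability at least $1-p$, by Lemma 1(b).

It follows that $0.495(1-p)\le\bar\pi(A)\le0.516$, and that

$$\mathbb P(X\notin A\text{ and the list meets }A)\le0.021+p.$$

By Lemma 1(a), replacing $\bar\pi$ with $\pi$ changes each probability by at most $e^{-\Lambda}$. For large $\Lambda$, this gives both claims. $\square$

**Remark:** The proof allows the algorithm to know the groups $I_j$, and hence a graph of degree at most $d$ that contains the conditional independence graph. The hard energies also have small range. Since $1\le F\le(D+1)(1+\beta)^N$, we have $\max f-\min f=O(\Lambda/\varepsilon)$.

**Remark:** The smoothness hypothesis in Theorem 3 of Sun et al. (2022a) does not by itself exclude these targets. A case of the extension theorem of Wells (1973) is as follows. If $|f(x)-f(y)|\le\frac K4\|x-y\|^2$ on a subset of $\mathbb R^n$, then $f$ has an extension whose gradient is $K$-Lipschitz and vanishes on that subset. Our energies satisfy this condition with $K=\varepsilon$. Gradient queries to this extension at states of $\mathcal X$ give no information, so Theorem 2 remains true when they are allowed.

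### A.6 PROOF FOR COROLLARY 1

*Proof.* (a) If $R^*<1$, the claim follows from $\mathrm{Gap}(P)\le2$. Otherwise, consider the algorithm that runs the lazy kernel $(I+P)/2$ from $X_0\sim\pi$. It stops after $\lfloor R^*\rfloor$ transitions, or earlier if it would exceed $R^*$ rounds, and it lists all the states visited. Let $\pi$ and $A$ be given by Theorem 2.

Let $\rho$ be the cost of $P$ on this target, and put $m=\lfloor R^*/(40\rho)\rfloor$. If $m=0$, then $\mathrm{Gap}(P)\le2\le80\rho/R^*$. If $m\ge1$, Markov's inequality shows that $m$ lazy transitions exceed $R^*$ rounds with probability at most $1/40$. The chain without stopping therefore satisfies

$$\frac1{20}\ge\mathbb P(X_0\notin A,\ X_m\in A)\ge\Big(1-\big(1-\tfrac12\mathrm{Gap}(P)\big)^m\Big)\,\pi(A)(1-\pi(A)).$$

The second inequality is the spectral bound for $\mathcal E_{((I+P)/2)^m}(1_A)$. Since $\pi(A)(1-\pi(A))\ge0.2496$, we obtain $m\,\mathrm{Gap}(P)\le1$. Finally $m\ge R^*/(80\rho)$, which proves the claim.

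(b) Apply Theorem 2 to the algorithm that outputs $Y_J$ for an independent uniform index $J$. Let $h=1_A$ and $\bar h=\frac1m\sum_jh(Y_j)$. Both $X$ and $Y_J$ have law $\pi$, so crossings into and out of $A$ are equally likely. By Jensen's inequality,

$$\mathbb E(\bar h-h(X))^2\le\mathbb P(h(Y_J)\ne h(X))\le\frac1{20}.$$

The standard deviation of $\bar h$ is therefore at least $\sqrt{0.2496}-\sqrt{0.05}>1/4$. Since $\mathrm{Var}_\pi(h)\le1/4$, the claim follows. $\square$

### A.7 PROOF FOR COROLLARY 2

*Proof.* Here $\Lambda\le2a\log n$, so the hypothesis of Theorem 2 holds for large $C$. The upper bound on $\mathrm{Eff}^*$ is then Corollary 1(a).

For the lower bounds, apply Theorem 1, where $\lambda=\Theta(\log n)$. We use $\max\{1,\lfloor y\rfloor\}\ge y/2$.

With $k=\lceil\sqrt\lambda\rceil$, we get $L\ge(n/d)2^{-O(\sqrt{\log n})}$ and $q=2^{O(\sqrt{\log n})}$. Since $B\ge n+1$, a transition takes at most $q+1$ rounds. This gives the first lower bound.

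With $k=\lceil\lambda\rceil$, we get $L\ge\lambda n/(4ed)$ and $q(n+1)=O(\tau^5\log^2\tau)$. If $B\ge\tau^6$ and $n$ is large, a transition takes two rounds. Since $n\log n/(d\tau)\le1$, the efficiency is $\Omega(n\log n/(d\tau))$. $\square$
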